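# An $O(n^{2/3+\epsilon})$-approximation algorithm to the directed $k$-Steiner Forest problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Directed $k$-Steiner Forest, Greedy, Junction tree, Approximation algorithm

**Abstract.** Given a directed graph with $n$ vertices, $m$ arcs and nonnegative arc costs, a set of $l$ demands, and an integer $k$, the directed $k$-Steiner Forest problem asks for a cheapest subgraph that connects at least $k$ demands. The best previous ratio, $O(k^{1/2+\epsilon})$, can exceed $n$, and ratios sublinear in $n$ were known only when all demands must be connected. For every fixed $\epsilon>0$, we give a randomized polynomial time algorithm with ratio $O(n^{\epsilon}\min\{n^{2/3},m^{1/2}\})$. To our knowledge this is the first sublinear ratio for general $k$. It matches the best known ratio in terms of $n$ for the special case $k=l$.

## 1. Introduction

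Let $G=(V,E)$ be a directed graph with nonnegative arc costs $c$, and let $D=\{(s_1,t_1),\ldots,(s_l,t_l)\}$ be a set of distinct ordered pairs of vertices, called demands. An arc set *connects* a demand $(s,t)$ if it contains a directed path from $s$ to $t$. Given an integer $k>0$, the directed $k$-Steiner Forest problem (directed $k$-Forest for short) is to connect at least $k$ demands at minimum cost. We write $n=|V|$ and $m=|E|$.

The undirected problem is due to Hajiaghayi and Jain [8], who related it to Densest $k$-Subgraph. Segev and Segev [9] obtained ratio $O(n^{2/3}\log l)$ by Lagrangian relaxation. Zhang and Xia [11] obtained $O(n^{2/3}\log k)$ by a greedy algorithm in the framework of Set $k$-Cover. The ratio was then reduced to $O(\min\{\sqrt n,\sqrt k\})$ by Gupta et al. [7], and recently to $n^{0.3+\epsilon}$ by Chlamtáč [4]. These algorithms rely on $k$-MST or on tree embeddings, and neither tool is available in directed graphs.

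When $k=l$, the directed problem is Directed Steiner Forest. It cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial time algorithms [5]. Chekuri et al. [3] gave ratio $O(l^{1/2+\epsilon})$. Feldman, Kortsarz and Nutov [6] gave the first sublinear ratio, $O(n^{\epsilon}\min\{n^{4/5},m^{2/3}\})$. Berman et al. [1] improved the dependence on $n$ to $O(n^{2/3+\epsilon})$.

Less is known for general $k$. Ratio $\tilde O(k^{2/3})$ follows from Charikar et al. [2], and the best known ratio is $O(k^{1/2+\epsilon})$ [6]. Since $k$ can be of order $n^2$, this gives only $O(n^{1+\epsilon})$. The sublinear algorithms of [1,6] both use the fact that every demand must be connected.

### 1.1. Our results and techniques

We prove that directed $k$-Forest has a randomized approximation algorithm with ratio
$$O\big(n^{\epsilon}\min\{n^{2/3},\,m^{1/2}\}\big)$$
for every fixed $\epsilon>0$ (Theorem 6). Thus the exponent $2/3$, obtained in [9,11] for undirected graphs and in [1] for $k=l$, holds up to $\epsilon$ without either restriction. On graphs with $O(n)$ arcs the ratio is $O(n^{1/2+\epsilon})$.

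We use the greedy framework of [10,11], in which a subgraph gets credit for at most the number of demands still needed. This cap is the first of two obstacles. The standard tool in directed graphs is a junction tree, which joins sources to sinks through a common root. A junction tree of nearly minimum cost per demand can be found efficiently [3], but it may serve far more demands than are needed, at a correspondingly large cost. We cannot expect an equally good algorithm with the cap, since on a star the capped problem captures Smallest $k$-Edge Subgraph in bipartite graphs.

We overcome this by classifying the paths of an optimal solution by their most expensive arc. If these arcs are expensive, then there are few of them, so one lies on many paths and gives a junction tree of low cost per demand. If they are cheap, then every junction tree built from such arcs has low total cost, because it has fewer than $2n$ arcs. We show that an oversized junction tree can be trimmed at a cost governed by the *product* of these two quantities. The arc cost cancels in the product, leaving a ratio of about $\sqrt n$.

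The second obstacle concerns demands that use only very cheap arcs. For $k=l$, Berman et al. [1] connect such a demand by LP rounding when few vertices lie between its source and sink. For general $k$, the LP can give each demand a flow as small as $k/l$, and scaling up the flows would lose a further factor $l/k$. We avoid this loss by bounding the total number of intermediate vertices over *all* remaining demands, including those the optimal solution ignores. Either some vertex is a good root, or this total is small enough for the rounding to succeed.

Local graphs and the choice between a good root and LP rounding come from [1,6], and sampling with a union bound over cuts comes from [1]. Splitting an Euler tour is standard, and a related square-root tradeoff for undirected trees appears in [4]. Our contributions are the cancellation in Lemma 4 and the aggregate count in Lemma 5.

## 2. The coupling greedy algorithm for directed $k$-Forest

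We assume that the instance is feasible, that $s\ne t$ for every demand $(s,t)$, and that $m\ge2$. We also assume that $G$ has no loops, parallel arcs or isolated vertices. Hence $k\le l\le n^2$ and $n\le 2m$. Denote the optimum by $OPT$, and the cost of a cheapest path from $u$ to $v$ in $G$ by $\mathrm{dist}(u,v)$.

The greedy algorithm maintains an arc set $F$, initially empty. At the beginning of an iteration, let $C$ be the set of demands connected by $F$, let $R=D\setminus C$, and let $k'=k-|C|>0$. For an arc set $X$, let $\mathrm{new}(X)$ be the number of demands in $R$ that $X$ connects. Following [10,11], define
$$\mathrm{val}(X)=\min\{k',\mathrm{new}(X)\},\qquad \text{cost-ef}(X)=\frac{c(X)}{\mathrm{val}(X)},$$
with $\text{cost-ef}(X)=\infty$ if $\mathrm{val}(X)=0$. Each iteration adds one arc set to $F$, until $k$ demands are connected.

We need the coupling lemma of [11] in the following form, where $H_k$ is the $k$-th harmonic number.

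**Lemma 1.** *If the set $X$ added in each iteration satisfies $\text{cost-ef}(X)\le\Lambda/k'$, then the greedy algorithm stops within $k$ iterations, and $c(F)\le\Lambda H_k$.*

**Proof.** Let $v=\mathrm{val}(X)$, so $1\le v\le k'$. Then
$$c(X)\le\frac{\Lambda v}{k'}\le\Lambda\sum_{i=k'-v+1}^{k'}\frac1i .$$
Adding $X$ decreases $k'$ by at least $v$. So the ranges of summation in different iterations are disjoint subsets of $\{1,\ldots,k\}$. □

An optimal solution connects at least $k-|C|=k'$ demands of $R$ in every iteration. It therefore suffices to find a set whose cost-effectiveness is not much larger than $OPT/k'$.

## 3. Approximating directed $k$-Forest

In Sections 3.1 and 3.2 we fix one iteration, with its $R$ and $k'$, and a number $B>0$ that serves as a guess of $OPT$.

### 3.1. Trimming a junction tree

Let $G^-$ and $G^+$ be subgraphs of $G$ that contain a vertex $r$. A *junction tree* in $(G^-,G^+)$ with root $r$ is a pair $J=(T^-,T^+)$. Here $T^-\subseteq G^-$ is a tree directed towards $r$, and $T^+\subseteq G^+$ is a tree directed away from $r$. Its cost is $c(J)=c(T^-)+c(T^+)$. It *serves* a demand $(s,t)\in R$ if $s\in V(T^-)$ and $t\in V(T^+)$. If it serves $N\ge1$ demands, its *density* is $c(J)/N$. The density does not involve the cap $k'$.

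The following is the only external result that we use.

**Theorem 2** (Chekuri, Even, Gupta and Segev [3])**.** *For every fixed $\epsilon>0$ there is a polynomial time algorithm with the following guarantee. Given $G^-$, $G^+$, $r$ and $R$ such that some demand can be served, it finds a junction tree whose density is at most $\beta$ times the minimum, where $1\le\beta=O(n^\epsilon)$.*

The result is stated in [3] for a single graph, with ratio $O(l^\epsilon)$. To obtain the form above, take disjoint copies of $G^-$ and $G^+$, and add an arc of cost zero from the first copy of $r$ to the second. Place the sources in the first copy and the sinks in the second, discarding demands with a missing endpoint. Every source–sink path uses the added arc, so the output can be pruned to a junction tree in our sense. Finally, use $l\le n^2$ and rescale $\epsilon$.

The next lemma converts density into cost-effectiveness.

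**Lemma 3** (The Trimming Lemma)**.** *Let $J=(T^-,T^+)$ be a junction tree with root $r$ and density $\delta$. Suppose that $\mathrm{dist}(v,r)\le B$ for all $v\in V(T^-)$ and $\mathrm{dist}(r,v)\le B$ for all $v\in V(T^+)$. Then one can find in polynomial time an arc set $X$ with*
$$\text{cost-ef}(X)\le\max\left\{\delta,\ \frac{4\sqrt{\delta\,k'\,c(J)}+2B}{k'}\right\}.$$

**Proof.** Let $J$ serve $N$ demands. If $N\le k'$, let $X$ consist of the arcs of the two trees. Then $\mathrm{val}(X)\ge N$, so $\text{cost-ef}(X)\le\delta$.

Suppose that $N>k'$, and let $b=\lfloor\sqrt{N/k'}\rfloor$. Note that $b\ge\frac12\sqrt{N/k'}$.

Ignoring directions, take an Euler tour of $T^-$ that traverses each arc twice. Label each vertex by the cost of the tour up to its first visit. Cut $[0,2c(T^-)]$ into $b$ intervals of equal length, and group the vertices by the interval containing their label. (If $c(T^-)=0$, use a single group.)

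Consider a nonempty group. The part of the tour between the earliest and the latest first visit to its vertices costs at most $2c(T^-)/b$. The arcs of this part form a subtree that contains the group. Let $v$ be the vertex of this subtree nearest to the root in $T^-$. All arcs of $T^-$ point towards the root, so every vertex of the subtree reaches $v$ inside the subtree. Adding a cheapest path from $v$ to $r$ connects the whole group to $r$, at total cost at most $2c(T^-)/b+B$.

In the same way, split $V(T^+)$ into at most $b$ groups, each reachable from $r$ at cost at most $2c(T^+)/b+B$.

Each served demand has its source in a group of $T^-$ and its sink in a group of $T^+$. So some pair of groups accounts for at least $N/b^2\ge k'$ demands. Let $X$ be the union of the arc sets for these two groups. Then $\mathrm{val}(X)=k'$ and
$$c(X)\le\frac{2c(J)}b+2B\le4c(J)\sqrt{\frac{k'}N}+2B=4\sqrt{\delta\,k'\,c(J)}+2B .\qquad\square$$

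### 3.2. Finding a cost-effective covering subgraph

Set
$$\alpha=\big\lceil\min\{n^{2/3},\sqrt m\}\big\rceil,\qquad h=\lceil\log_2\alpha\rceil .$$
Then $2\le\alpha\le n$ and $2^{h-1}<\alpha\le2^h$. Since $n\le 2m$, we also have $\sqrt n\le\sqrt2\,\alpha$.

For $0\le j\le h$, let $G_j$ be the spanning subgraph of $G$ formed by the arcs of cost at most $B/2^j$. For $r\in V$, let $G^-_{j,r}$ be the subgraph of $G_j$ induced by $\{v:\mathrm{dist}(v,r)\le B\}$. Let $G^+_{j,r}$ be the subgraph of $G_j$ induced by $\{v:\mathrm{dist}(r,v)\le B\}$.

The last graph $G_h$ is treated separately. For $r\in V$, take a tree in $G_h$ directed towards $r$ that spans all vertices reaching $r$. Take also a tree in $G_h$ directed away from $r$ that spans all vertices reachable from $r$. Let $X_r$ be the union of their arc sets.

We also use the following linear program on $G_h$, where a demand $d$ is written $(s_d,t_d)$.
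$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in E(G_h)}c(e)x_e&&\text{(LP)}\\
\text{subject to}\quad&\sum_{d\in R}y_d\ge k'/2,\\
&G_h\text{ with capacities }x\text{ admits an }s_d\text{–}t_d\text{ flow of value }y_d&&\forall d\in R,\\
&x\ge0,\quad0\le y\le1 .
\end{aligned}
$$
The flows of different demands do not compete for capacity. With explicit flow variables, (LP) has polynomial size.

**Algorithm $\mathcal A$**

*input:* Graph $G$, remaining demands $R$, integer $k'>0$, and $B>0$.

*output:* An arc set connecting at least one demand in $R$.

1. **let** $\mathcal X\leftarrow\{E,\ E(G_h)\}$
2. **for** each $0\le j<h$ and $r\in V$ such that some demand can be served in $(G^-_{j,r},G^+_{j,r})$: find a junction tree with root $r$ by Theorem 2, trim it by Lemma 3, and add the result to $\mathcal X$
3. **for** each $r\in V$: add $X_r$ to $\mathcal X$
4. **if** (LP) is feasible, find an optimal solution $(x,y)$ and repeat the following $\lceil3\log_2n\rceil$ times: choose each arc $e$ of $G_h$ independently with probability $\min\{1,8\alpha x_e\}$, and add the chosen set to $\mathcal X$
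5. **return** a member of $\mathcal X$ with minimum cost-effectiveness

The candidate $E$ ensures that the output has positive value, whatever $B$ is.

For the analysis, assume that $B\ge OPT$. Fix an optimal solution $F^*$ and $k'$ demands of $R$ that it connects. For each of these demands fix one simple path in $F^*$, called an *optimal path*. All optimal paths lie in $G_0$. The *level* of an optimal path is the largest $j\le h$ such that the path lies in $G_j$.

**Lemma 4.** *If at least $k'/2$ optimal paths have level less than $h$, then step 2 produces a set $X$ with $\text{cost-ef}(X)\le25\beta h\alpha B/k'$.*

**Proof.** Some level $j<h$ contains at least $k'/(2h)$ optimal paths. Each of them uses an arc of cost more than $B/2^{j+1}$. Since $c(F^*)\le B$, there are fewer than $2^{j+1}$ such arcs in $F^*$. So one of these arcs lies on at least $k'/(h2^{j+2})$ optimal paths of level $j$. Let $r$ be its tail.

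Cut each of these paths at $r$. The first parts lie in $G^-_{j,r}$, and their union contains a tree directed towards $r$ that spans their vertices. This tree is contained in $F^*$, so it costs at most $B$. Likewise, the second parts give a tree in $G^+_{j,r}$ directed away from $r$, of cost at most $B$. We obtain a junction tree of cost at most $2B$ that serves at least $k'/(h2^{j+2})$ demands.

Hence the junction tree $J$ found for $j$ and $r$ has density
$$\delta\le\frac{8\beta h\,2^jB}{k'}.\tag{1}$$
Moreover, $J$ consists of two trees in $G_j$, so
$$c(J)\le\frac{2nB}{2^j}.\tag{2}$$

We bound the two terms in Lemma 3, whose distance conditions hold by the definition of $G^-_{j,r}$ and $G^+_{j,r}$. Since $2^j<\alpha$, inequality (1) gives $\delta\le8\beta h\alpha B/k'$. Multiplying (1) and (2) eliminates $j$ and gives $\delta k'c(J)\le16\beta hnB^2$. Therefore
$$4\sqrt{\delta k'c(J)}+2B\le\big(16\sqrt{\beta hn}+2\big)B\le25\beta h\alpha B,$$
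where we used $\sqrt n\le\sqrt2\,\alpha$. The lemma follows. □

**Lemma 5.** *If at least $k'/2$ optimal paths have level $h$, then with probability at least $1-n^{-3}$, one of steps 1, 3 and 4 produces a set $X$ with $\text{cost-ef}(X)\le256\alpha B/k'$.*

**Proof.** Every arc of $G_h$ costs at most $B/\alpha$. If $\alpha\ge\sqrt m$, then $E(G_h)$ costs at most $mB/\alpha\le\alpha B$ and has value at least $k'/2$, and we are done. So assume that $\alpha<\sqrt m$, which implies $\alpha\ge n^{2/3}$.

For each $d\in R$, let
$$V_d=\{v\in V:\ s_d\text{ reaches }v\text{ and }v\text{ reaches }t_d\text{ in }G_h\}.$$
For $r\in V$, let $N_r=|\{d\in R:r\in V_d\}|$. The set $X_r$ connects all these $N_r$ demands and costs at most $2nB/\alpha$.

Suppose that $N_r\ge\alpha k'/n$ for some $r$. Since $\alpha\le n$, we have $\mathrm{val}(X_r)\ge\alpha k'/n$. Thus
$$\text{cost-ef}(X_r)\le\frac{2n^2B}{\alpha^2k'}\le\frac{2\alpha B}{k'},$$
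and we are done.

Otherwise, counting the pairs $(d,r)$ with $r\in V_d$ in two ways gives
$$\sum_{d\in R}|V_d|=\sum_{r\in V}N_r<\alpha k'.\tag{3}$$

The optimal paths of level $h$ give a feasible solution to (LP) of cost at most $B$. Let $(x,y)$ be the optimal solution found in step 4. Call a demand $d$ *good* if $V_d\ne\emptyset$ and $y_d\ge|V_d|/(4\alpha)$. A demand with $V_d=\emptyset$ has $y_d=0$. So by (3), the demands that are not good contribute less than $k'/4$ to $\sum_dy_d$. As this sum is at least $k'/2$ and each $y_d\le1$, the number $g$ of good demands is at least $k'/4$.

Consider one sample $X$ in step 4, and fix a good demand $d$. Let $S\subseteq V_d$ contain $s_d$ but not $t_d$. Every $s_d$–$t_d$ path in $G_h$ stays inside $V_d$. Hence the arcs from $S$ to $V_d\setminus S$ have total capacity at least $y_d$. If one of them has $8\alpha x_e\ge1$, it is certainly chosen. Otherwise, the probability that none is chosen is at most
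$$\exp(-8\alpha y_d)\le\exp(-2|V_d|).$$

If $X$ does not connect $d$, then this event occurs for some $S$, namely the set of vertices of $V_d$ that $s_d$ reaches in $X$. There are at most $2^{|V_d|}$ choices of $S$, and $|V_d|\ge2$. So $X$ fails to connect $d$ with probability at most
$$\big(2\exp(-2)\big)^{|V_d|}\le4\exp(-4)<\tfrac18 .$$

By Markov's inequality, $X$ misses more than $g/2$ good demands with probability at most $1/4$. The expected cost of $X$ is at most $8\alpha B$, so its cost exceeds $32\alpha B$ with probability at most $1/4$. Hence, with probability at least $1/2$, we have both $\mathrm{val}(X)\ge k'/8$ and $c(X)\le32\alpha B$. In that case $\text{cost-ef}(X)\le256\alpha B/k'$.

The probability that all $\lceil3\log_2n\rceil$ samples fail is at most $n^{-3}$. □

### 3.3. The greedy algorithm for directed $k$-Forest

It remains to guess $B$ and to apply algorithm $\mathcal A$ repeatedly.

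**Algorithm $\mathcal B$**

*input:* Directed graph $G$ with arc costs, demand set $D$, integer $k>0$.

*output:* An arc set connecting at least $k$ demands in $D$.

1. **if** the arcs of cost zero connect $k$ demands, **return** them
2. **for** each $B=2^ic(e)$ with $e\in E$, $c(e)>0$ and $0\le i\le\lceil\log_2m\rceil$, perform steps 3 and 4
3. **let** $F_B\leftarrow\emptyset$
4. **while** $F_B$ connects fewer than $k$ demands: compute $R$ and $k'$, find $X$ by algorithm $\mathcal A$, and **let** $F_B\leftarrow F_B\cup X$
5. **return** the cheapest $F_B$

**Theorem 6** (The Main Theorem)**.** *For every fixed $\epsilon>0$, directed $k$-Forest with nonnegative arc costs has a randomized polynomial time algorithm that always returns a feasible solution. With probability at least $1-1/n$, the cost of this solution is*
$$O\big(n^\epsilon\min\{n^{2/3},m^{1/2}\}\big)\cdot OPT .$$

**Proof.** Every call of algorithm $\mathcal A$ connects a new demand. So step 4 makes at most $k$ calls for each $B$, and each $F_B$ is feasible. There are $O(m\log m)$ guesses of $B$. Each call solves one linear program and applies Theorem 2 and Lemma 3 at most $hn$ times. Thus the running time is polynomial.

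If $OPT=0$, step 1 returns an optimal solution. Otherwise, let $e$ be a most expensive arc of an optimal solution. Then $0<c(e)\le OPT\le m\,c(e)$, so one of the guesses satisfies $OPT\le B\le2\cdot OPT$. Fix this guess.

In each iteration, Lemma 4 or Lemma 5 applies. So, conditioned on the earlier iterations, the returned set satisfies
$$\text{cost-ef}(X)\le\frac{256\beta h\alpha B}{k'}$$
with probability at least $1-n^{-3}$. There are at most $k\le n^2$ iterations, so this holds in all of them with probability at least $1-1/n$. Lemma 1 then gives
$$c(F_B)\le512\,\beta h\alpha H_k\cdot OPT=O(n^\epsilon\alpha\log^2n)\cdot OPT .$$
Applying Theorem 2 with $\epsilon/2$ in place of $\epsilon$ absorbs the logarithmic factors. □

## 4. Discussion

Running our algorithm together with that of [6] and keeping the cheaper solution gives ratio
$$O\big(n^\epsilon\min\{k^{1/2},\,m^{1/2},\,n^{2/3}\}\big).$$
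Theorem 6 also allows nonnegative costs on vertices. Replace each vertex by an arc that carries its cost, which gives a graph with $2n$ vertices and $m+n$ arcs.

Our result does not improve the ratio of [4] for undirected graphs, nor the exponent $2/3$ of [1] for $k=l$. Any exponent below $2/3$ for directed $k$-Forest would also improve on [1]. In our analysis, trimming an oversized junction tree loses only $n^{1/2+\epsilon}$. The exponent $2/3$ comes from balancing the density bound (1) against the count (3), and both are already needed when $k=l$. Whether ratio $n^{1/2+\epsilon}$ can be achieved on dense directed graphs remains open.
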